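# The spectral gap determines which numbers are eigenvalues of split graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adjacency matrix of a split graph has at most one eigenvalue between $-1$ and $0$. We ask which numbers can be that eigenvalue, and which can occur in the spectrum at all. We show that a monic integer polynomial divides the characteristic polynomial of a split graph if and only if its roots are real and at most one of them, counted with multiplicity, lies in $(-1,0)$. If the clique is replaced by $r$ mutually unlinked cliques, the same holds with $r$ roots, apart from a sum-of-two-squares obstruction for $r\equiv2\pmod 4$, which we determine exactly. In a random split graph with $N$ vertices in each part and independent cross-links of fixed probability $q\in(0,1)$, each attainable value of the gap eigenvalue has probability $e^{-\Theta(N)}$. We also find numbers $\lambda$ for which a uniformly random graph, conditioned to have no induced subgraph with eigenvalue $\lambda$, has the same graph limit as the random split graph with $q=1/2$.

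## 1. Introduction

The eigenvalues of an adjacency matrix are roots of a monic integer polynomial whose roots are all real. Such numbers are called totally real algebraic integers. Hoffman conjectured [1], and Estes proved [2], that every one of them is an eigenvalue of some graph; see also [3]. Salez [4] showed that trees suffice, and so identified the atoms in the limiting spectrum of sparse Erdős–Rényi networks. Recent work considers the corresponding question for the largest eigenvalue under degree constraints [5].

Our concern is with the networks studied by Bassler and Zia [6], which arise in a model of extreme introverts and extroverts [7]. No two introverts are linked, all extroverts are linked, and the cross-links are arbitrary. These are the split graphs. We also allow $r\ge1$ cliques of extroverts, possibly empty and with no links between different cliques, and then call the graph *$r$-split*. Its adjacency matrix is

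$$
\mathbb A=\begin{pmatrix}0&\mathbb X\\ \mathbb X^T&ZZ^T-I\end{pmatrix},\tag{1}
$$

where $\mathbb X$ is a Boolean matrix and the $r$ columns of $Z$ are the indicator vectors of the cliques. For split graphs, $r=1$ and $Z$ is the all-ones vector $u$.

The interlacing found in [6] shows that a split graph has at most one eigenvalue in the open interval $(-1,0)$, which we call the *gap*. The same interval is known to be free of eigenvalues for threshold graphs and cographs [8, 9]. Split graphs with few distinct eigenvalues [10] and the null spaces of split graphs [11] have also been studied. It does not seem to have been asked which values the gap eigenvalue can take.

Since $\mathbb A$ has integer elements, each eigenvalue brings its Galois conjugates into the spectrum. The gap therefore restricts eigenvalues far away from it. For example, the irreducible cubic

$$
x^3+6x^2+5x+1\tag{2}
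$$

has roots near $-0.308$, $-0.643$ and $-5.049$, so the last of these is an eigenvalue of no split graph. Our principal finding is that nothing else goes wrong. Let $g(f)$ be the number of roots of a polynomial $f$ in the gap, counted with multiplicity. For an algebraic number $\lambda$, let $g(\lambda)$ be this count for its minimal polynomial.

**Theorem 1.** *A monic $f\in\mathbb Z[x]$ divides the characteristic polynomial of some split graph if and only if all its roots are real and $g(f)\le1$. In particular, a number in $(-1,0)$ is the gap eigenvalue of a split graph if and only if it is a totally real algebraic integer with no other conjugate in $(-1,0)$.*

Thus a totally real algebraic integer occurs in split graphs with unbounded multiplicity if $g=0$, only as a simple eigenvalue if $g=1$, and never if $g\ge2$. For instance, $(1+\sqrt5)/2$ and $1+\sqrt2$ both occur, but never twice and never together.

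The case $g(\lambda)=0$ can be deduced from earlier work. There $\sqrt{\lambda^2+\lambda}$ is totally real and is a tree eigenvalue by [4]. Using two copies of the tree as cross-links gives an eigenvector whose sum over the clique vanishes, as in the appendix of [6]. A gap eigenvector is never of this kind. By (4) below, the square of its sum over the clique is a positive definite form in its elements. Every vertex with a nonzero element uses up part of this total, so pieces cannot be attached freely. We shall instead design the whole eigenvector first and find the links afterwards.

With $r$ cliques, one expects the condition to become $g(f)\le r$. This is almost correct. Call $\theta^*=-1-\theta$ the *mirror* of $\theta$. An irreducible monic $h\in\mathbb Z[x]$ with only real roots is called *exceptional* if it has exactly two roots in the gap, these form a mirror pair $\theta,\theta^*$, and $(2\theta+1)^2$ is not a sum of two squares in the field $\mathbb Q(\theta^2+\theta)$.

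**Theorem 2.** *Let $r\ge1$. A monic $f\in\mathbb Z[x]$ divides the characteristic polynomial of some $r$-split graph if and only if*

*(a) all roots of $f$ are real and $g(f)\le r$, and*

*(b) when $r\equiv2\pmod4$, $f$ is not divisible by $h^{r/2}$ for any exceptional $h$.*

*The graph can be chosen to be connected.*

Theorem 1 is the case $r=1$. Condition (b) resembles the Bruck–Ryser condition for projective planes [12], and it is not vacuous. Consider

$$
h(x)=(x^2+x)^2-9(x^2+x)-1 .
$$

Its roots are near $-3.559$, $-0.874$, $-0.126$ and $2.559$. The number $(2\theta+1)^2$ lies in $\mathbb Q(\sqrt{85})$ and has norm $21$. With primes denoting conjugates in that field,

$$
(a^2+b^2)(a'^2+b'^2)=(aa'-bb')^2+(ab'+a'b)^2
$$

is a sum of two rational squares, which $21$ is not. Hence $(2\theta+1)^2$ is neither a square nor a sum of two squares, and $h$ is irreducible and exceptional. It has two roots in the gap, yet it needs three cliques.

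Section 2 begins with the necessity of (a) and (b), and then constructs the graphs. It continues with consequences for two random ensembles. Section 3 lists some open questions. The Appendix treats factors that are their own mirror, and roots at the edges of the gap.

## 2. Results

We first extract an identity obeyed by the eigenvectors of a given graph. We then reverse the argument, solving the identity over the rationals and turning a solution into a Boolean $\mathbb X$.

### 2.1. Constraints for a specific $\mathbb X$

Write a vector as $\psi=(w,v)$, with $w$ on the introverts and $v$ on the extroverts. Let $c=Z^Tv\in\mathbb R^r$ be its vector of clique sums. An eigenvector $\psi_a$ with eigenvalue $\lambda_a$ satisfies

$$
\mathbb Xv_a=\lambda_aw_a,\qquad \mathbb X^Tw_a=(1+\lambda_a)v_a-Zc_a .\tag{3}
$$

Evaluating $w_a^T\mathbb Xv_b$ in two ways gives, for any two eigenvectors,

$$
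c_a\cdot c_b=(1+\lambda_a)\,v_a\cdot v_b-\lambda_b\,w_a\cdot w_b .\tag{4}
$$

For an arbitrary $\psi=(w,v)$, direct multiplication also gives

$$
(-w,v)\cdot\left(\mathbb A+\tfrac12I\right)\psi=|c|^2-\tfrac12|\psi|^2 .
$$

If $\psi\ne0$ lies in the span of the gap eigenvectors, then $|(\mathbb A+\frac12I)\psi|<\frac12|\psi|$, which forces $c\neq0$. Thus *the map $\psi\mapsto c$ is injective on that span*. There are therefore at most $r$ eigenvalues in the gap, and (a) is necessary.

Next suppose that $\lambda_b=\lambda_a^*$. These eigenvalues differ, since $-1/2$ is not an algebraic integer. The right side of (4) is then $(1+\lambda_a)\,\psi_a\cdot\psi_b=0$. Hence

$$
c_a\cdot c_b=0\quad\text{whenever}\quad\lambda_a+\lambda_b=-1.\tag{5}
$$

Now let $h$ be exceptional, with gap roots $\theta,\theta^*$, and suppose that $h^m$ divides the characteristic polynomial. The field $K=\mathbb Q(\theta)$ has an automorphism $z\mapsto\bar z$ that exchanges $\theta$ and $\theta^*$. The kernel of $\mathbb A-\theta I$ over $K$ has dimension at least $m$. By injectivity, its clique sums form a subspace of $K^r$ of dimension at least $m$.

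Applying the bar to a $\theta$-eigenvector gives a $\theta^*$-eigenvector. By (5), any two vectors $z_1,z_2$ of this subspace therefore obey $z_1\cdot\bar z_2=0$. Lemma 4 in the Appendix shows that no such subspace exists when $r=2m$ and $m$ is odd. This proves that (b) is necessary.

### 2.2. Gram matrices for a specific polynomial

Let $f$ satisfy (a) and (b) and have degree $d\ge1$. We assume $f(0)f(-1)\ne0$, and remove this restriction in Section 4.3.

Factor $f$ into monic irreducibles, with repetition. Let $T$ be the block diagonal integer matrix of their companion matrices, so that $\det(xI-T)=f$. It has a real eigenbasis $\xi_1,\dots,\xi_d$ with eigenvalues $\lambda_a$, where $\xi_a$ equals $(1,\lambda_a,\lambda_a^2,\dots)^T$ in one block and vanishes in the others. We seek a rational $r\times d$ matrix $C$ and rational symmetric positive definite matrices $P,Q$ such that

$$
(I+T)^TQ-PT=C^TC .\tag{6}
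$$

This is the matrix form of (4). Up to scale, $P$ and $Q$ will be the Gram matrices on the introverts and the extroverts, and $C$ will hold the clique sums. Put $c_a=C\xi_a$.

Call $a$ a *gap index* if $\lambda_a\in(-1,0)$. By (a), we can fix orthonormal vectors $e_a\in\mathbb R^r$, one for each gap index.

**Lemma 1.** *For every $\epsilon>0$ there is a rational $C$ such that (5) holds and $|c_a-e_a|<\epsilon$ for every gap index $a$.*

*Proof.* For an irreducible factor $h$, let $h^*$ be the monic polynomial whose roots are the mirrors of those of $h$. Then $g(h^*)=g(h)$. Condition (5) couples blocks of $h$ only to blocks of $h^*$, so each set $\{h,h^*\}$ can be treated separately. If $g(h)=0$, we set the corresponding columns of $C$ to zero.

Otherwise, let $\theta$ be a gap root of $h$ and $K=\mathbb Q(\theta)$. Let $\Sigma$ be the set of embeddings $\sigma:K\to\mathbb R$ with $\sigma\theta$ in the gap. The image of $K$ in $\mathbb R^\Sigma$ is dense, because the Vandermonde matrix of the roots of $h$ is invertible.

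Choosing the columns of $C$ in one block is the same as choosing a vector $z\in K^r$. The vectors $c_a$ of that block are then the conjugates $\sigma z$. Here $\sigma z$ is attached to the root $\sigma\theta$ in a block of $h$, and to $\sigma\theta^*$ in a block of $h^*\ne h$.

Suppose $h\ne h^*$, and let $z_1,\dots,z_m$ be the vectors for all blocks of $h$ and $h^*$. Mirror roots correspond to the same embedding, so (5) holds if the $z_k$ are pairwise orthogonal. First choose them so that, for each $\sigma\in\Sigma$, the vectors $\sigma z_k$ are very close to their orthonormal targets. Then apply the Gram–Schmidt process without normalization. This process is defined over $K$ and commutes with each $\sigma$. It fixes orthonormal systems and is continuous near them, so the resulting vectors have both required properties.

The case $h=h^*$ is where (b) is used. It is completed in Section 4.2. ∎

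**Lemma 2.** *Equation (6) has a rational solution with $P$ and $Q$ symmetric and positive definite.*

*Proof.* Take $C$ from Lemma 1. In terms of $P_{ab}=\xi_a^TP\xi_b$ and $Q_{ab}=\xi_a^TQ\xi_b$, equation (6) reads

$$
(1+\lambda_a)Q_{ab}-\lambda_bP_{ab}=c_a\cdot c_b .
$$

We first solve it over the reals. For $a\ne b$, set

$$
Q_{ab}=-P_{ab}=\frac{c_a\cdot c_b}{1+\lambda_a+\lambda_b}.
$$

If the denominator vanishes, set both to zero, as (5) permits. For a gap index, set $P_{aa}=Q_{aa}=|c_a|^2$. For any other index, $\lambda_a$ and $1+\lambda_a$ are nonzero and have the same sign, so we may set

$$
P_{aa}=|c_a|^2+\tau|1+\lambda_a|,\qquad Q_{aa}=|c_a|^2+\tau|\lambda_a|
$$

with any $\tau>0$.

On the gap indices, both matrices equal $I+O(\epsilon)$, with a constant depending only on $f$. Fix $\epsilon$, and with it $C$, so that these blocks are positive definite. All remaining diagonal elements tend to infinity with $\tau$, while the other elements stay fixed. Taking Schur complements shows that $P$ and $Q$ are positive definite for large $\tau$.

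For this fixed $C$, (6) is a linear system with rational coefficients for the symmetric matrices $P,Q$. Its rational solutions are dense among its real solutions. Positive definiteness is an open condition, so the lemma follows. ∎

### 2.3. From Gram matrices to a Boolean $\mathbb X$

As in [2, 3], we pass from a positive form to a sum of squares. Here we must also control the clique sums and keep every element of $\mathbb X$ equal to $0$ or $1$.

**Lemma 3.** *Let $T$ be an integer $d\times d$ matrix, and let $P,Q,C$ be a rational solution of (6) with $P,Q$ symmetric and positive definite. Then there are a connected $r$-split graph and an integer matrix $\Phi$ of rank $d$ such that $\mathbb A\Phi=\Phi T$. Each column of $\Phi$ sums to zero.*

*Proof.* We call the row of $\Phi$ at a vertex its *label*. All vectors in this proof are rows, and $\delta_1,\dots,\delta_d$ are the unit rows.

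*Labels.* We can write

$$
P=\sum_{x\in S_I}\pi_x\,x^Tx,\qquad Q=r\sum_{y\in S_E}\kappa_y\,y^Ty ,
$$

where $S_I,S_E\subset\mathbb Z^d$ are finite, are symmetric under a change of sign and contain every $\delta_k$, and the weights $\pi_x=\pi_{-x}$ and $\kappa_y=\kappa_{-y}$ are positive rationals. To obtain this, split off a small multiple of the identity, complete squares over $\mathbb Q$ in the remainder, clear denominators, and share each weight between a vector and its negative.

For $z\in\mathbb Q^d$, put $\gamma_x(z)=\pm z_k/2$ if $x=\pm\delta_k$, and $\gamma_x(z)=0$ for other $x$. Then $\sum_x\gamma_x(z)\,x=z$ and $\sum_x\gamma_x(z)\,x^Tx=0$. Let $C_l$ be row $l$ of $C$, and let $s=\sum_lC_l$.

For each $x\in S_I$, create a class $\alpha$ of $m_\alpha$ introverts with label $x_\alpha=x$. For each $y\in S_E$ and each clique $l$, create a class $\beta$ of $m'_\beta$ members of that clique with label $y_\beta=y$. The sizes are

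$$
m_\alpha=n^2\pi_x-n\gamma_x(s),\qquad m'_\beta=n^2\kappa_y+n\gamma_y(C_l).
$$

Here $n$ is a large multiple of a fixed integer, chosen so that all sizes are even and $nC/2$ is an integer matrix. Every class has size of order $n^2$. All estimates below refer to $n\to\infty$ with the other data fixed.

The labels of the introverts sum to $-ns$, and those of clique $l$ sum to $nC_l$. Hence all labels sum to zero. They include the unit rows, so $\Phi$ has rank $d$. Moreover,

$$
\sum_\alpha m_\alpha x_\alpha^Tx_\alpha=n^2P,\qquad\sum_\beta m'_\beta\, y_\beta^Ty_\beta=n^2Q .
$$

For an introvert $i$ and an extrovert $j$ in clique $l$, the equation $\mathbb A\Phi=\Phi T$ demands

$$
\sum_j\mathbb X_{ij}\,y_j=x_iT,\qquad\sum_i\mathbb X_{ij}\,x_i=y_j(I+T)-nC_l .\tag{7}
$$

If every element of $\mathbb X$ were $1/2$, the left sides would fall short by the integer vectors

$$
a_\alpha=x_\alpha T-\tfrac n2s,\qquad b_\beta=y_\beta(I+T)-nC_l+\tfrac n2s ,
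$$

both of size $O(n)$. Equation (6) gives

$$
\sum_\alpha m_\alpha x_\alpha^Ta_\alpha=n^2\left(PT+\tfrac12s^Ts\right)=\sum_\beta m'_\beta\,b_\beta^Ty_\beta .\tag{8}
$$

*Links between classes.* Let $U,V,U',V'$ be the matrices with rows $x_\alpha$, $y_\beta$, $m_\alpha a_\alpha$ and $m'_\beta b_\beta$, respectively, one row per class. Then (8) says $U^TU'=V'^TV$. Since $U$ and $V$ contain the unit rows, they have integer left inverses $L_U,L_V$ independent of $n$. The integer matrix

$$
\Delta=U'L_V+L_U^T\left(V'^T-U^TU'L_V\right)
$$

has elements $O(n^3)$ and satisfies $\Delta V=U'$ and $\Delta^TU=V'$. The number of links between classes $\alpha$ and $\beta$ will be $\frac12m_\alpha m'_\beta+\Delta_{\alpha\beta}$.

*Links of individual vertices.* Let $\Delta_\alpha$ be row $\alpha$ of $\Delta$. The vector $\Delta_\alpha-m_\alpha a_\alpha L_V$ belongs to the fixed lattice of integer rows $z$ with $zV=0$. Expand it in a fixed basis of that lattice. Divide each coefficient, which is $O(n^3)$, into $m_\alpha$ integers that differ by at most one. This gives a lattice vector of size $O(n)$ for each member $i$ of the class. Adding $a_\alpha L_V$ to it gives an integer row $\rho_i=(\rho_{i\beta})$ with

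$$
\rho_{i\beta}=O(n),\qquad\sum_\beta\rho_{i\beta}\,y_\beta=a_\alpha,\qquad\sum_{i\in\alpha}\rho_{i\beta}=\Delta_{\alpha\beta}.
$$

The same argument applied to $\Delta^T$ gives, for each extrovert $j\in\beta$, integers with

$$
\rho'_{j\alpha}=O(n),\qquad\sum_\alpha\rho'_{j\alpha}\,x_\alpha=b_\beta,\qquad\sum_{j\in\beta}\rho'_{j\alpha}=\Delta_{\alpha\beta}.
$$

*Rounding.* For $i\in\alpha$ and $j\in\beta$, consider the real block with elements

$$
\frac12+\frac{\rho_{i\beta}}{m'_\beta}+\frac{\rho'_{j\alpha}}{m_\alpha}-\frac{\Delta_{\alpha\beta}}{m_\alpha m'_\beta}=\frac12+O\!\left(\frac1n\right).
$$

For large $n$ these lie in $[0,1]$. The row sums are the integers $m'_\beta/2+\rho_{i\beta}$, and the column sums are the integers $m_\alpha/2+\rho'_{j\alpha}$.

The matrices with elements in $[0,1]$ and prescribed integer row and column sums form a polytope with integer vertices, since the incidence matrix of a bipartite graph is totally unimodular [13]. Hence there is a Boolean block with the same sums. Assemble these blocks into $\mathbb X$. The left sides of (7) become $\frac n2s+a_\alpha$ and $-\frac n2s+b_\beta$, as required. Every introvert has neighbors in every clique, so the graph is connected. ∎

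The columns of $\Phi$ span an invariant subspace on which $\mathbb A$ acts as $T$. Hence $f$ divides the characteristic polynomial of $\mathbb A$. Together with the Appendix, this proves Theorems 1 and 2.

We shall also need to *pad* this graph. Each $\pm\delta_k$ labels of order $n^2$ introverts. For large $n$ there is therefore a set $B$ of introverts whose labels sum to $-nC_1$. Add any number of new introverts and new members of clique $1$, all with label zero. Among the old introverts, link each new extrovert to exactly those in $B$. Link no new introvert to an old extrovert. Then (7) holds at every vertex, whatever the cross-links between new vertices may be.

### 2.4. Ensembles of $\mathbb X$ with independent Boolean elements

We now turn to the ensemble of [6]. Here $r=1$ and $\mathbb X$ is an $N\times N$ matrix whose elements are independently $1$ with probability $q$ and $0$ otherwise.

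**Theorem 3.** *Fix $q\in(0,1)$ and $\lambda\in(-1,0)$, and let $\Pi_N$ be the probability that $\lambda$ is an eigenvalue of $\mathbb A$. If $\lambda$ is a totally real algebraic integer with $g(\lambda)=1$, there are positive constants $k_1,k_2$, depending on $\lambda$ and $q$, such that*

$$
e^{-k_1N}\le\Pi_N\le e^{-k_2N}
$$

*for all large $N$. For every other $\lambda\in(-1,0)$, $\Pi_N=0$ for all $N$.*

*Proof.* The last statement is part of Theorem 1. For the lower bound, fix a graph from Section 2.3 with eigenvalue $\lambda$, say on $n_0$ vertices. Padding it to $N+N$ vertices prescribes at most $n_0N$ elements of $\mathbb X$. Hence $\Pi_N\ge\min(q,1-q)^{n_0N}$ for $N\ge n_0$.

For the upper bound, put $t=-\lambda$ and $Y=\mathbb X-quu^T$. For $0<\eta\le1$, define

$$
G=\left(I+\frac{YY^T}{\eta N}\right)^{-1},\qquad\phi=\frac{u^TGu}N,\qquad y=\frac{Gu}{qN\phi}.
$$

Then $\mathbb X^Ty=u+Y^Ty$. If $(w,v)$ is an eigenvector for $\lambda$, (3) and (4) give

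$$
c=u\cdot v=-t\,y\cdot w-(Y^Ty)\cdot v,\qquad c^2=t|w|^2+(1-t)|v|^2>0 .
$$

The Cauchy–Schwarz inequality then yields, for $\eta N\ge1$,

$$
1\le t|y|^2+\frac{|Y^Ty|^2}{1-t}\le\frac{\eta N}{1-t}\,y^TG^{-1}y=\frac{\eta}{q^2(1-t)\phi}.
$$

So $\lambda$ can be an eigenvalue only if $\phi\le\delta$, where $\delta=\eta/(q^2(1-t))$.

Theorem 1 of [14] implies that the spectral measure of $YY^T/(q(1-q)N)$ in a deterministic unit vector converges almost surely to the Marchenko–Pastur law of ratio one. Since $0<\phi\le1$, it follows that

$$
\mathrm E\,\phi\to\frac2{1+\sqrt{1+4q(1-q)/\eta}} .
$$

For small $\eta$ this limit is of order $\sqrt\eta$, while $\delta$ is of order $\eta$. Fix $\eta$ so that $\mathrm E\,\phi\ge2\delta$ for all large $N$. In particular, $\delta\le1/2$.

It remains to bound the fluctuations, for which we use the column martingale, as in [14]. Let $Y_j$ be column $j$ of $Y$, and define $G_j,\phi_j$ with that column deleted. The Sherman–Morrison formula gives

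$$
0\le\phi_j-\phi\le\frac{(z_j\cdot Y_j)^2}{\eta N},\qquad z_j=\frac{G_ju}{\sqrt N}.
$$

Here $|z_j|\le1$ and $z_j$ is independent of $Y_j$. Given the other columns, Hoeffding's inequality bounds the probability of $|z_j\cdot Y_j|>x$ by $2e^{-2x^2}$. The conditional mean of $(z_j\cdot Y_j)^{2k}$ is therefore at most $k!$.

Let $\mathrm E_j$ denote expectation given the first $j$ columns. Then $\phi-\mathrm E\,\phi$ is the sum of the martingale differences $D_j=(\mathrm E_j-\mathrm E_{j-1})(\phi-\phi_j)$. By Jensen's inequality,

$$
\mathrm E_{j-1}|D_j|^k\le k!\left(\frac2{\eta N}\right)^k .
$$

Summing the exponential series gives $\mathrm E_{j-1}e^{-\omega D_j}\le\exp\left(8\omega^2/(\eta N)^2\right)$ for $0\le\omega\le\eta N/4$. Markov's inequality with $\omega=\delta\eta^2N/16$ now gives

$$
\Pi_N\le\Pr(\phi-\mathrm E\,\phi\le-\delta)\le e^{-\delta^2\eta^2N/32}.\qquad∎
$$

### 2.5. Ensembles of graphs that avoid an eigenvalue

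Theorems 1 and 2 also have a consequence for graphs that are not assumed to be split. Let $\mathcal F_\lambda$ be the class of graphs in which no induced subgraph has the eigenvalue $\lambda$.

Recall that a graphon is a symmetric measurable function $[0,1]^2\to[0,1]$ describing a limit of dense graphs. Let $W_S$ equal $0$ within the first half of $[0,1]$, $1$ within the second half, and $1/2$ between the halves. This is the limit of the ensemble of Section 2.4 at $q=1/2$, and also of uniformly random split graphs [15]. Forbidding an induced four-cycle is known to make almost all graphs split [16]. At the level of graph limits, forbidding a single eigenvalue can do the same.

**Theorem 4.** *Let $\lambda\ne0$ be a totally real algebraic integer. The number of graphs in $\mathcal F_\lambda$ on $M$ labeled vertices is $2^{o(M^2)}$ if $g(\lambda)\le1$, and $2^{M^2/4+o(M^2)}$ if $g(\lambda)\ge2$. If $g(\lambda)=2$ and the minimal polynomial of $\lambda$ is not exceptional, a uniformly random such graph converges in probability to $W_S$ in the cut metric.*

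The last statement applies, for example, to the root $\lambda\approx-5.049$ of (2).

*Proof.* We use the following known results on an infinite class of graphs that is closed under induced subgraphs and omits some graph. Let $k$ be the largest integer such that, for some $j$, the class contains all graphs that can be partitioned into $j$ cliques and $k-j$ independent sets. Then the class has $2^{(1-1/k+o(1))M^2/2}$ members on $M$ labeled vertices [17, 18]. If $k=2$, every limit of the class with maximal entropy is represented by a graphon equal to $1/2$ between the two halves of $[0,1]$. If the limit of maximal entropy is unique, a uniformly random member converges to it in probability [19, Theorems 1.5, 1.6 and 1.9].

The class $\mathcal F_\lambda$ contains all edgeless graphs. It omits a bipartite graph, by [4]. To see that it omits the complement of one, take two disjoint copies of a tree with eigenvalue $\lambda^*$. This graph has a $\lambda^*$-eigenvector with sum zero, and any such vector is a $\lambda$-eigenvector of the complement. Hence $k\le2$, with equality exactly when $\mathcal F_\lambda$ contains all split graphs. By Theorem 1 this means $g(\lambda)\ge2$, and the counts follow.

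Now let $g(\lambda)=2$, with a minimal polynomial that is not exceptional. The same is then true of $\lambda^*$. By Theorem 2, $\mathcal F_\lambda$ omits a $2$-split graph. Applying Lemmas 2 and 3 to the minimal polynomial of $\lambda^*$ gives an eigenvector with sum zero, so $\mathcal F_\lambda$ also omits the complement of a $2$-split graph.

Let $W$ be a limit of maximal entropy, represented as above, with restrictions $W_1,W_2$ to the two halves. Let $\mathcal H_i$ be the class of graphs with positive induced density in $W_i$. A member of $\mathcal H_1$ and a member of $\mathcal H_2$, joined by arbitrary cross-links, form a graph with positive induced density in $W$. That graph therefore belongs to $\mathcal F_\lambda$.

By Ramsey's theorem, each $\mathcal H_i$ contains all complete graphs or all edgeless graphs. They cannot both contain all edgeless graphs, nor both contain all complete graphs, since $\mathcal F_\lambda$ omits a bipartite graph and the complement of one. After exchanging the halves if necessary, $\mathcal H_1$ contains all edgeless graphs and has bounded cliques, while $\mathcal H_2$ contains all complete graphs and has bounded independent sets.

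Suppose that $W_1$ is not almost everywhere zero. By Jensen's inequality, every complete bipartite graph then has positive homomorphism density in $W_1$. Since cliques are bounded, Ramsey's theorem applied to each side shows that $\mathcal H_1$ contains all complete bipartite graphs. But then $\mathcal F_\lambda$ contains the complement of every $2$-split graph, a contradiction.

Likewise, if $1-W_2$ is not almost everywhere zero, $\mathcal F_\lambda$ contains every $2$-split graph, again a contradiction. So $W=W_S$, and the limit of maximal entropy is unique. ∎

## 3. Summary and outlook

The gap found in [6] is the only restriction on which real-rooted monic integer polynomials divide the characteristic polynomials of split graphs. With several cliques there is exactly one further restriction, which comes from the orthogonality (5) between mirror eigenvalues. These statements concern individual matrices. By padding, they also give the attainable values of the gap eigenvalue in any sequence of $N\times N$ ensembles, correlated or not, that gives every Boolean $\mathbb X$ positive weight.

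Several questions remain. Our graphs are dense, and we have not estimated their size. How small can a split graph with a given gap eigenvalue be? Can its cross-links always form a forest, in the spirit of [4]? In Theorem 3, we do not know whether $-N^{-1}\ln\Pi_N$ converges. Finally, if $g(\lambda)\ge3$ or the minimal polynomial is exceptional, $\mathcal F_\lambda$ contains all $2$-split graphs. The limit of maximal entropy is then not unique, and a finer count is needed to find the typical graph.

## 4. Appendix

This appendix supplies the cases deferred in Section 2.

### 4.1. Isotropy

Let $\theta$ be a totally real algebraic integer that is conjugate to $\theta^*$. Put $K=\mathbb Q(\theta)$, $K_0=\mathbb Q(\theta^2+\theta)$ and $D=(2\theta+1)^2$. Then $K=K_0(\sqrt D)$ is a quadratic extension, and its nontrivial automorphism $z\mapsto\bar z$ exchanges $\theta$ and $\theta^*$. A subspace of $K^r$ is *totally isotropic* if $z_1\cdot\bar z_2=0$ for any two of its vectors.

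**Lemma 4.** *Let $m\ge1$. If $r>2m$, then $K^r$ has a totally isotropic subspace of dimension $m$. If $r=2m$, it has one if and only if $m$ is even or $D$ is a sum of two squares in $K_0$.*

*Proof.* This is a computation in the classical theory of Hermitian forms [20]. Let $\mathcal N=\{z\bar z:z\in K^\times\}$. The determinant of a nondegenerate Hermitian space is defined modulo $\mathcal N$. A totally isotropic subspace of dimension $m$ exists exactly when $m$ hyperbolic planes can be split off orthogonally, and each such plane has determinant $-1$.

A nondegenerate Hermitian space of dimension $k\ge3$ contains a nonzero isotropic vector. Indeed, after diagonalization its form is $\sum_ia_i(x_i^2-Dy_i^2)$, a quadratic form in $2k\ge6$ variables over $K_0$. It is indefinite in every real embedding, because all conjugates of $D$ are positive. By the Hasse–Minkowski theorem [21], a quadratic form in at least five variables over a number field that is indefinite in every real embedding has a nontrivial zero.

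We can therefore split off hyperbolic planes until at most two dimensions remain. This settles $r>2m$.

For $r=2m$, the plane left after $m-1$ steps has determinant $(-1)^{m-1}$. A diagonal plane with elements $a,b$ is isotropic exactly when $-ab\in\mathcal N$. So the subspace exists if $(-1)^m\in\mathcal N$. Conversely, if it exists, then $K^r$ is a sum of $m$ hyperbolic planes, and comparing determinants gives $(-1)^m\in\mathcal N$.

Finally, $-1\in\mathcal N$ exactly when $D$ is a sum of two squares. If $-1=x^2-Dy^2$, then $y\ne0$ and $D=(x/y)^2+(1/y)^2$. If $D=a^2+b^2$, then $b\ne0$ since $D$ is not a square in $K_0$, and $-1=(a/b)^2-D/b^2$. ∎

### 4.2. Factors that are their own mirror

We complete the proof of Lemma 1 for a factor $h=h^*$ that has a gap root $\theta$ and occurs $m$ times in $f$. The embeddings in $\Sigma$ come in pairs $\sigma,\bar\sigma$, where $\bar\sigma z=\sigma\bar z$, and the two members of a pair give mirror roots.

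Collect the unknown vectors $z_1,\dots,z_m$ as the columns of an $r\times m$ matrix $F$ over $K$. Condition (5) becomes $F^T\bar F=0$. We also need $\sigma F$ to be close to $E_\sigma$ for each $\sigma\in\Sigma$, where the columns of $E_\sigma$ are the corresponding targets $e_a$.

By (a), $r\ge m\,g(h)\ge2m$. If $r=2m$, then $g(h)=2$, and (b) says that $m$ is even or $D$ is a sum of two squares. In all cases Lemma 4 gives a matrix $F_0$ of rank $m$ with $F_0^T\bar F_0=0$.

Choose one $\sigma$ from each pair. The column spaces of $\sigma F_0$ and $\bar\sigma F_0$ are orthogonal $m$-dimensional subspaces of $\mathbb R^r$, as are those of $E_\sigma$ and $E_{\bar\sigma}$. An orthogonal matrix carries the first two spaces onto the last two. Follow it by a block diagonal matrix that adjusts the basis in each space separately. This gives an invertible real matrix $R_\sigma$ with

$$
R_\sigma\,(\sigma F_0)=E_\sigma,\qquad R_\sigma^{-T}(\bar\sigma F_0)=E_{\bar\sigma}.
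$$

We approximate all the $R_\sigma$ at once by the classical use of the Cayley transform [22]. For an $r\times r$ matrix $H$ over $K$, put $S=H-\bar H^T$. If $I+S$ is invertible, then

$$
R=(I-S)(I+S)^{-1}
$$

satisfies $R^T\bar R=I$. Since $K$ is dense in $\mathbb R^\Sigma$, the matrices $\sigma S=\sigma H-(\bar\sigma H)^T$, for our chosen embeddings, can simultaneously approximate any real matrices. Every real matrix without the eigenvalue $-1$ is a Cayley transform, and such matrices are dense.

Hence $H$ can be chosen so that each $\sigma R$ is arbitrarily close to $R_\sigma$. Then $\bar\sigma R=(\sigma R)^{-T}$ is close to $R_\sigma^{-T}$. The matrix $F=RF_0$ satisfies $F^T\bar F=0$ and has the required conjugates. This completes the proof of Lemma 1.

### 4.3. Roots at the edges of the gap

Write a general $f$ satisfying (a) and (b) as $x^k(x+1)^{k'}f_0$, with $f_0(0)f_0(-1)\ne0$. If $f_0=1$, replace it by $x-1$. Construct the graph of Section 2.3 for $f_0$. Pad it with $k+1$ introverts and $k'+1$ extroverts, and link every new introvert to every new extrovert. The graph remains connected, and $f_0$ still divides its characteristic polynomial.

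The new introverts have identical neighborhoods, so differences of their indicator vectors give $k$ independent eigenvectors with eigenvalue $0$. The new extroverts are linked to one another and otherwise have identical neighborhoods, so they give $k'$ independent eigenvectors with eigenvalue $-1$. The factors $x^k$, $(x+1)^{k'}$ and $f_0$ are pairwise coprime, so $f$ divides the characteristic polynomial.
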